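# Φ-Regret Minimization in Non-Concave Games with Polylogarithmic Sampling Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** For any finite set $\Phi$ of strategy modifications and any bounded rewards, Cai, Daskalakis, Luo, Wei and Zheng achieve the optimal $\Phi$-regret $O(\sqrt{T\log|\Phi|})$. Their algorithm composes about $\sqrt T$ modifications in every round. We obtain the same regret, with high probability, in time $O(|\Phi|+\log^3T)$ per round against every fixed sequence of rewards. In self-play in an arbitrary $n$-player game, the time is $O(|\Phi|+n\log^3T)$ per round. The time needed to learn an $\varepsilon$-approximate $\Phi$-equilibrium therefore scales as $\tilde O(\varepsilon^{-2})$ instead of $\varepsilon^{-3}$. The algorithm combines a sampler that reuses random walks on all dyadic time scales with a variant of Hedge whose regret bound pays for its movement on each of these scales. The same sampler gives a centralized algorithm whose running time scales as $\tilde O(\varepsilon^{-1})$.

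## 1 Introduction

Most positive results on equilibrium computation assume that each player's utility is concave in her own strategy. Games between neural networks violate this assumption, and without it even coarse correlated equilibria are intractable. This led Daskalakis [Das22] to ask which solution concepts remain both meaningful and computable in non-concave games.

Cai, Daskalakis, Luo, Wei and Zheng [CDL+24] answered with the $\Phi$-equilibria of Greenwald and Jafari [GJ03], which are stable against a prescribed set $\Phi$ of strategy modifications. For finite $\Phi$, their Theorem 2 gives $\Phi$-regret at most $8\sqrt{T\log(|\Phi|/\beta)}$ with probability $1-\beta$. It assumes nothing about the strategy set or the modifications, and only boundedness of the rewards.

This regret is optimal, but the algorithm slows down as the horizon grows. Each strategy is the endpoint of a fresh random walk of up to $\sqrt T$ steps. The stated time per round is $O(\sqrt T|\Phi|)$, which a standard sampling table reduces to $O(|\Phi|+\sqrt T)$. Simply shortening the walk does not work, since a walk of length $h$ can contribute $T/h$ to the regret.

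**Question.** *Can optimal $\Phi$-regret be attained in non-concave games without spending time polynomial in $T$ on each round?*

### 1.1 Contributions

We answer the question positively. Table 1 summarizes the bounds.

| Algorithm | $\Phi$-regret | Time per player per round | Total time for accuracy $\varepsilon$ |
|---|---|---|---|
| [CDL+24], as stated | $O(\sqrt{T\log K})$ | $O(K\sqrt T)$ | $\tilde O(nK\varepsilon^{-3})$ |
| [CDL+24], with sampling tables | $O(\sqrt{T\log K})$ | $O(K+\sqrt T)$ | $\tilde O(nK\varepsilon^{-2}+n\varepsilon^{-3})$ |
| **Theorem 1** (uncoupled) | $O(\sqrt{T\log K})$ | $O(K+n\log^3T)$ | $\tilde O(n(K+n)\varepsilon^{-2})$ |
| **Theorem 2** (centralized) | – | – | $\mathrm{poly}(n,K)\cdot\tilde O(\varepsilon^{-1})$ |

*Table 1: There are $n$ players, each with at most $K$ modifications. Confidence terms are omitted.*

**Learning.** Our main result keeps the regret and the assumptions on the game, and reduces the dependence of the time per round on $T$ exponentially.

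> **Contribution 1:** We give an uncoupled algorithm with high-probability $\Phi$-regret $O(\sqrt{T\log|\Phi|})$ for arbitrary modifications and bounded rewards. Its worst-case time per round is $O(|\Phi|+\log^3T)$ against an oblivious adversary and $O(|\Phi|+n\log^3T)$ in $n$-player self-play (Theorem 1).

We do not claim a speedup against general adaptive adversaries. For those, a simple safeguard retains the regret and running time of [CDL+24] up to constants (Corollary 1).

**Computation.** If one algorithm may query all the utilities, a further factor of $1/\varepsilon$ can be saved.

> **Contribution 2:** An $\varepsilon$-approximate $\Phi$-equilibrium of any game with finitely many modifications can be computed in expected time nearly linear in $1/\varepsilon$ and polynomial in the total number of modifications (Theorem 2). Utilities are evaluated only at pure strategy profiles.

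Appendix A discusses related work and the origins of the techniques.

## 2 Preliminaries

Logarithms are natural unless a base is shown, and rounds are numbered $0,\dots,T-1$. We write $\Delta(S)$ for the distributions on $S$ and $\mathrm{KL}$ for relative entropy.

**Games and Φ-equilibria.** Player $i\in[n]$ has an arbitrary strategy set $\mathcal X_i$, a utility $u_i:\prod_m\mathcal X_m\to[0,1]$, and a nonempty finite set $\Phi_i$ of maps $\mathcal X_i\to\mathcal X_i$. A distribution $\sigma$ on strategy profiles is an *$\varepsilon$-approximate $\Phi$-equilibrium* if
$$\mathbb E_{x\sim\sigma}[u_i(\phi(x_i),x_{-i})-u_i(x)]\le\varepsilon\qquad\text{for all }i\in[n],\ \phi\in\Phi_i .$$

**Online learning and Φ-regret.** We allow the utilities $u_i^t$ to change with the round $t$, according to an arbitrary unknown sequence fixed in advance. After the profile $x^t$ is played, player $i$ observes only the vector
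$$v_i^t(\phi)=u_i^t(\phi(x_i^t),x_{-i}^t),\qquad \phi\in\Phi_i\cup\{\mathrm{id}\}.$$
Her regret after $\tau$ rounds is
$$\mathrm{Reg}_i^\tau=\max_{\phi\in\Phi_i\cup\{\mathrm{id}\}}\sum_{t<\tau}\big(v_i^t(\phi)-u_i^t(x^t)\big).$$
Including the identity can only increase the regret, and it makes the regret nonnegative.

The case $n=1$ is online learning against an oblivious adversary. The case $u_i^t=u_i$ is repeated play of a game. There, by definition, the empirical distribution of play is a $(\max_i\mathrm{Reg}_i^T/T)$-approximate $\Phi$-equilibrium.

**Computational model.** Each player knows one strategy $x_{\mathrm{root}}$. Arithmetic operations, exponentials, square roots, random numbers, and evaluations of a modification or a utility have unit cost. After $O(K)$ preprocessing, an alias table samples from a distribution on $K$ points in $O(1)$ time [Vos91]. All strategies we use lie in the countable orbit of $x_{\mathrm{root}}$, so no measurability assumption is needed.

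**Two inequalities.** We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the maximal Azuma–Hoeffding inequality: if each martingale difference $\xi_k$ lies, given the past, in an interval of deterministic length $c_k$, then
$$\Pr\Big[\max_m\sum_{k\le m}\xi_k\ge a\Big]\le\exp\Big(-2a^2\Big/\sum_kc_k^2\Big).$$

## 3 Faster Φ-Regret Minimization for Finite Φ via Multiscale Sampling

Let $\mathrm{Walk}(y,h,p)$ denote the sampler of [CDL+24]. It draws $U$ uniformly from $\{0,\dots,h-1\}$, applies $U$ independent modifications drawn from $p$ in succession to $y$, and returns the result.

Our algorithm runs one walk on each of $\ell=\lceil\log_2(T+1)\rceil$ levels, numbered $0,\dots,\ell-1$. Level $j$ produces a *checkpoint* every $2^j$ rounds, starting from a finished checkpoint of level $j+1$. The checkpoints of level $0$ are played. We describe the algorithm for one player and omit her index.

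> **Algorithm 1: Φ-regret minimization via multiscale sampling**
>
> **Input:** $x_{\mathrm{root}}$, horizon $T$, step size $\eta>0$, integer $q\ge1$.
>
> Add the identity to $\Phi$. Set $\theta^0=0\in\mathbb R^\Phi$, and set $z(j,-1)=x_{\mathrm{root}}$ for all $j$.
>
> **For** $t=0,\dots,T-1$:
> 1. Let $p^t(\phi)\propto\exp(\theta^t(\phi))$.
> 2. For each level $j$ such that $b=t/2^j$ is an integer, launch the computation
> $$z(j,b)\leftarrow\mathrm{Walk}\big(z(j+1,\lfloor b/2\rfloor-1),\ q2^j,\ p^t\big).$$
> 3. Advance every unfinished walk by up to $q$ steps. Play $x^t=z(0,t)$.
> 4. Observe $v^t$. With $s=t+1$, define $\theta^s$ by the linear equation
> $$(\theta^s-\theta^{s-1})+\frac1\ell\sum_{j\ge0:\ 2^j\mid s}(\theta^s-\theta^{s-2^j})=\eta v^{s-1}.\tag{1}$$

A walk keeps the distribution with which it was launched. The walk for $z(j,b)$ is launched in round $b2^j$ and finishes by round $(b+1)2^j-1$. Its starting point, which we call its *parent*, is therefore available at launch, and $z(0,t)$ is ready in round $t$. On level $\ell-1$ only $b\le1$ occurs, so the parent is the root.

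**Theorem 1.** *Let $K\ge\max\{2,|\Phi_1|,\dots,|\Phi_n|\}$ and $\beta\in(0,1)$. Fix any sequence of utilities $u_i^t$ with values in $[0,1]$. Suppose all $n$ players run Algorithm 1 with independent randomness, $q=144n\ell^2$ and $\eta=4\sqrt{\log K/T}$. Then, with probability at least $1-\beta$,*
$$\mathrm{Reg}_i^\tau\le6\sqrt{T\log(nK/\beta)}\qquad\text{for all }i\in[n]\text{ and }\tau\le T.$$
*Each player spends $O(K+n\ell^3)$ time in every round.*

*In particular, in a fixed game, the empirical distribution of $T=\lceil36\varepsilon^{-2}\log(nK/\beta)\rceil$ rounds is an $\varepsilon$-approximate $\Phi$-equilibrium with probability at least $1-\beta$.*

**Remark 1.** The proof covers every $q\ge1$; see (7). With $q=1$ and $\eta=\sqrt{\log K/(n\ell^2T)}$, the time per round is $O(K+\log T)$ for any number of players. The regret is then $O\big(\ell\sqrt{nT\log K}+\sqrt{T\log(n/\beta)}\big)$.

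**High-level ideas.** As in [SL07, GGM08, CDL+24], we split the regret into two parts:
$$\mathrm{Reg}_i^\tau=\underbrace{\max_\phi\sum_{t<\tau}\big(v_i^t(\phi)-\langle p_i^t,v_i^t\rangle\big)}_{\text{I}}+\underbrace{\sum_{t<\tau}g_i^t}_{\text{II}},\qquad g_i^t:=\langle p_i^t,v_i^t\rangle-u_i^t(x^t).\tag{2}$$
Earlier analyses bound the parts separately. We let part II be large when part I is correspondingly negative.

- Reusing checkpoints means using outdated weights. Suppose the weights move by $D$ in relative entropy over $2^j$ rounds. We show that level $j$ then causes an error of only $O(\sqrt{D/(q2^j)})$ per round.
- For ordinary Hedge, $D$ can be of order $\eta^24^j$, which is too large. The update (1) pulls the weights toward their earlier values on every scale. Its regret bound *subtracts* the movement on all scales.
- In a game, a player's error also depends on the movement of the other players. We control the total movement by summing the regret bounds and using their nonnegativity, an idea from [AFK+22].

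A standard switching argument protects a player against opponents who do not follow the algorithm.

**Corollary 1.** *Let a player in Theorem 1 switch permanently to the algorithm of [CDL+24] once her regret exceeds $6\sqrt{T\log(nK/\beta)}$. In the setting of Theorem 1, nobody switches with probability at least $1-\beta$. Against any adaptive adversary, her regret is at most $14\sqrt{T\log(nK/\beta)}+1$ with probability at least $1-\beta$. After switching she uses $O(K+\sqrt T)$ time per round.*

*Proof.* Tracking the regret takes $O(K)$ time per round, and the first claim is Theorem 1. At the switch, the threshold is exceeded by at most $1$. The remaining rounds add at most $8\sqrt{T\log(K/\beta)}$ with probability $1-\beta$ by [CDL+24, Theorem 2], whose martingale proof allows rewards that depend on past play. ∎

If $n\ell^3>\sqrt T$, the player can use the earlier algorithm from the start. The combined method is thus never asymptotically slower than that algorithm.

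### 3.1 Proof of Theorem 1

From now until the end of this section, $\Phi_i$ includes the identity, so $\log|\Phi_i|\le\log(K+1)\le2\log K$. Define the movement of player $i$ and the total movement by
$$V_i(\tau)=\sum_{j=0}^{\ell-1}\sum_{e=1}^{\lfloor\tau/2^j\rfloor}\mathrm{KL}\big(p_i^{e2^j}\,\big\|\,p_i^{(e-1)2^j}\big),\qquad V(\tau)=\sum_{i=1}^nV_i(\tau).$$

**I: External regret with negative terms on every scale.**

**Lemma 1.** *For every sequence $v_i^t\in[0,1]^{\Phi_i}$, every $\tau\le T$ and every $\pi\in\Delta(\Phi_i)$,*
$$\sum_{t<\tau}\langle\pi-p_i^t,v_i^t\rangle\le\frac{4\log K}{\eta}+\frac{\eta T}{8}-\frac{V_i(\tau)}{\eta\ell}.$$

*Proof.* We omit $i$. Since $\theta^s-\log p^s$ is a constant vector, for any times $r,s$ we have the three-point identity
$$\langle\pi-p^s,\theta^s-\theta^r\rangle=\mathrm{KL}(\pi\|p^r)-\mathrm{KL}(\pi\|p^s)-\mathrm{KL}(p^s\|p^r).$$
Take the inner product of (1) with $\pi-p^s$ and sum over $s=1,\dots,\tau$. Only $j<\ell$ occurs, because $s<2^\ell$.

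For the first term of (1), the divergences involving $\pi$ telescope to at most $\mathrm{KL}(\pi\|p^0)\le2\log K$. For each $j$, they telescope along the multiples of $2^j$ to at most the same amount. These $\ell$ sums each have weight $1/\ell$. Hence
$$\eta\sum_{s=1}^\tau\langle\pi-p^s,v^{s-1}\rangle\le4\log K-\sum_{s=1}^\tau\mathrm{KL}(p^s\|p^{s-1})-\frac{V_i(\tau)}\ell.$$
With $\delta=\mathrm{TV}(p^s,p^{s-1})$, Pinsker's inequality gives
$$\eta\langle p^s-p^{s-1},v^{s-1}\rangle-\mathrm{KL}(p^s\|p^{s-1})\le\eta\delta-2\delta^2\le\eta^2/8.$$
Add these inequalities for $s=1,\dots,\tau$ to the previous one and divide by $\eta$. ∎

**II: The error from reusing checkpoints.** We now treat all players together. Thus $z(j,b)$, $x_{\mathrm{root}}$ and $p^t$ denote profiles. Put $h_j=q2^j$ and $D(p,p')=\sum_m\mathrm{KL}(p_m\|p'_m)$.

For a profile of weights $p$, define the following operators on bounded functions of a strategy profile:
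$$(P_{m,p}f)(x)=\sum_{\phi\in\Phi_m}p_m(\phi)f(\phi(x_m),x_{-m}),\qquad W_{j,p}=\prod_{m=1}^n\Big(\frac1{h_j}\sum_{k=0}^{h_j-1}P_{m,p}^k\Big).$$
Then $(W_{j,p}f)(y)$ is the expectation of $f$ after every player $m$ independently runs $\mathrm{Walk}(y_m,h_j,p_m)$. For a fixed $p$ all these operators commute, since different players act on different coordinates. Define
$$F^t_{i,-1}(p,\cdot)=(P_{i,p}-I)u_i^t,\qquad F^t_{i,j}(p,\cdot)=W_{j,p}F^t_{i,j-1}(p,\cdot)\quad(j\ge0).$$
These functions are deterministic, because the utilities are fixed in advance. Note that $g_i^t=F^t_{i,-1}(p^t,x^t)$ and $|F^t_{i,-1}|\le1$.

**Lemma 2 (Key estimate).** *For all $j\ge0$, all weights $p,p'$ and all profiles $y$,*
$$|F^t_{i,j}(p,y)|\le\frac1{h_j},\qquad|F^t_{i,j}(p,y)-F^t_{i,j}(p',y)|\le2\sqrt{\frac{D(p,p')}{h_j}}.$$

*Proof.* By commutativity, we may combine player $i$'s factor of $W_{j,p}$ with $P_{i,p}-I$. Their product telescopes to $(P_{i,p}^{h_j}-I)/h_j$. Therefore
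$$F^t_{i,j}(p,y)=\frac{\mathbb E\,u_i^t(Y^+)-\mathbb E\,u_i^t(Y^-)}{h_j},$$
where $Y^\pm$ are obtained from $y$ as follows. Let $U_{m,k}$ be independent and uniform on $\{0,\dots,h_k-1\}$. Each player $m\ne i$ applies $\sum_{k\le j}U_{m,k}$ independent modifications drawn from $p_m$. Player $i$ applies $h_j+\sum_{k<j}U_{i,k}$ modifications drawn from $p_i$ for $Y^+$, and $\sum_{k<j}U_{i,k}$ of them for $Y^-$. The first bound follows.

All these lengths are less than $2h_j$, and their law does not depend on $p$. So each of $Y^\pm$ is a fixed function of the lengths and of $2h_j$ independent draws from every $p_m$. The relative entropy between these inputs under $p$ and under $p'$ is $2h_jD(p,p')$. By Pinsker's inequality, each of the two expectations changes by at most $\sqrt{h_jD(p,p')}$. ∎

**Lemma 3.** *With probability at least $1-\beta$, for all $i\in[n]$ and $\tau\le T$,*
$$\sum_{t<\tau}g_i^t\le\sqrt{\Big(2+\frac8{q^2}\Big)T\log\frac n\beta}+\frac{11\ell}q+6\sqrt{\frac{\ell\,T\,V(\tau)}q}.$$

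*Proof.* Fix $i$ and omit it from $F$. Following parents from $x^t=z(0,t)$ leads through the checkpoints
$$y_j^t=z(j,b_j(t)),\qquad b_j(t)=\Big\lfloor\frac{t+2}{2^j}\Big\rfloor-2.$$
Indeed, $b_0(t)=t$ and $b_{j+1}(t)=\lfloor b_j(t)/2\rfloor-1$. The last level with $b_j(t)\ge0$ is $J(t)=\lfloor\log_2(t+2)\rfloor-1\le\ell-1$, and $y^t_{J(t)+1}=x_{\mathrm{root}}$. The formula for $b_j(t)$ gives
$$t+3-3\cdot2^j\le b_j(t)2^j\le t.\tag{3}$$
For $b\ge0$, let $I(j,b)=\{0\le t<T:b_j(t)=b\}$ be the set of rounds that use $z(j,b)$. It has at most $2^j$ elements. It is nonempty only if $(b+2)2^j\le T+1$, which holds for at most $T/2^j$ values of $b$.

For $j\le J(t)$, let $\pi_j^t=p^{b_j(t)2^j}$ be the weights used to generate $y_j^t$. We have the telescoping identity
$$g_i^t=\sum_{j=0}^{J(t)}\zeta_j^t+\sum_{j=0}^{J(t)-1}\gamma_j^t+\rho^t,\tag{4}$$
where
$$\begin{aligned}
\zeta_j^t&=F^t_{j-1}(\pi_j^t,y_j^t)-F^t_j(\pi_j^t,y_{j+1}^t),\\
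\gamma_j^t&=F^t_j(\pi_j^t,y_{j+1}^t)-F^t_j(\pi_{j+1}^t,y_{j+1}^t),\\
\rho^t&=F^t_{J(t)}(\pi^t_{J(t)},x_{\mathrm{root}}).
\end{aligned}$$
We bound the three kinds of terms in turn.

*The root terms $\rho^t$.* At most $2^{j+1}$ rounds have $J(t)=j$. By Lemma 2, each contributes at most $1/(q2^j)$. Hence $\sum_{t<\tau}\rho^t\le2\ell/q$.

*The terms $\gamma_j^t$ from outdated weights.* For $e\ge1$, put $d_{j,e}=D(p^{e2^j},p^{(e-1)2^j})$. Let $j<J(t)$ and $b=b_j(t)$. Then $\pi_j^t=p^{b2^j}$ and $\pi_{j+1}^t=p^{c2^j}$, where $c=2\lfloor b/2\rfloor-2$ is nonnegative and equals $b-2$ or $b-3$. Applying Lemma 2 to consecutive multiples of $2^j$ gives
$$|\gamma_j^t|\le\frac2{\sqrt{q2^j}}\sum_{e=c+1}^b\sqrt{d_{j,e}}.$$
This bound holds on every sample path, so it is unaffected by any dependence of $\pi_j^t$ on $y_{j+1}^t$.

A pair $(j,e)$ appears on the right for at most $3\cdot2^j$ rounds. If it appears for some $t<\tau$, then $e2^j\le\tau$ by (3). By Cauchy–Schwarz,
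$$\sum_{t<\tau}\sum_{j<J(t)}\gamma_j^t\le\frac6{\sqrt q}\sum_{j=0}^{\ell-1}\sum_{e=1}^{\lfloor\tau/2^j\rfloor}\sqrt{2^jd_{j,e}}\le6\sqrt{\frac{\ell\,T\,V(\tau)}q}.\tag{5}$$

*The sampling terms $\zeta_j^t$.* Give each pair $(j,b)$ an independent random seed that drives the walks of all players for $z(j,b)$. Reveal the seeds in order of launch time, breaking ties in a fixed way. The weights $p^{b2^j}$ depend only on play before round $b2^j$. Hence these weights and the parent of $z(j,b)$ are determined by seeds with strictly earlier launch times.

Group the terms by checkpoint, setting $\xi_{j,b}=\sum_{t\in I(j,b)}\zeta_j^t$. This is a deterministic function of $p^{b2^j}$, the parent, and $z(j,b)$. It is therefore known once the seed of $(j,b)$ is revealed. Its conditional mean is zero, because $F_j^t(p,\cdot)=W_{j,p}F_{j-1}^t(p,\cdot)$. So the $\xi_{j,b}$ are martingale differences.

Given the earlier seeds, $\xi_{0,b}$ lies in an interval of length $2$. For $j\ge1$, Lemma 2 places $\xi_{j,b}$ in an interval of length $2^j\cdot2/h_{j-1}=4/q$. Over the pairs with $I(j,b)\neq\emptyset$, the squared lengths sum to at most
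$$4T+\frac{16}{q^2}\sum_{j\ge1}\frac T{2^j}\le\Big(4+\frac{16}{q^2}\Big)T.$$
By the maximal Azuma–Hoeffding inequality, with probability at least $1-\beta/n$,
$$\sum_{(j,b):\ b2^j<\tau}\xi_{j,b}\le\sqrt{\Big(2+\frac8{q^2}\Big)T\log\frac n\beta}\qquad\text{for all }\tau\le T.\tag{6}$$

By (3), the left side of (6) contains every $\zeta_j^t$ with $t<\tau$. It may also contain terms with $t\ge\tau$. These come from pairs with $j\ge1$ and $\tau-3\cdot2^j<b2^j<\tau$, of which there are at most three per level. Each such pair contributes at most $2^j(1/h_{j-1}+1/h_j)=3/q$ in absolute value. Removing the extra terms therefore costs at most $9\ell/q$.

Insert the three bounds into (4) and take a union bound over the players. ∎

**III: Combining the two parts.** Work on the event of Lemma 3 and fix $\tau$. By the AM–GM inequality,
$$6\sqrt{\frac{\ell\,T\,V(\tau)}q}\le\frac{V(\tau)}{2n\eta\ell}+\frac{18n\ell^2\eta T}q.$$
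Together with (2) and Lemmas 1 and 3, this gives
$$0\le\mathrm{Reg}_i^\tau\le A-\frac{V_i(\tau)}{\eta\ell}+\frac{V(\tau)}{2n\eta\ell}$$
for every $i$, where
$$A=\frac{4\log K}\eta+\eta T\Big(\frac18+\frac{18n\ell^2}q\Big)+\sqrt{\Big(2+\frac8{q^2}\Big)T\log\frac n\beta}+\frac{11\ell}q.$$
Summing over $i$ yields $V(\tau)/(2\eta\ell)\le nA$. Substituting this back, we obtain
$$\mathrm{Reg}_i^\tau\le2A\tag{7}$$
for any choice of $q\ge1$ and $\eta>0$. With the parameters of the theorem,
$$2A\le4\sqrt{T\log K}+3\sqrt{T\log(n/\beta)}+\tfrac16\le5\sqrt{T\log(nK/\beta)}+\tfrac16\le6\sqrt{T\log(nK/\beta)}.$$
The equilibrium statement follows on dividing by $T$.

**Running time.** In each round, a player builds one alias table for $p^t$ in $O(K)$ time. All walks launched in that round share it. Each level has at most one unfinished walk, so sampling takes $O(q\ell)$ time.

It remains to solve (1) in $O(K+\ell)$ time. Let $2^{\nu(s)}$ be the largest power of two dividing $s\ge1$. The times $s-2^j$ with $j<\nu(s)$ are exactly the times $r\ge1$ with $r+2^{\nu(r)}=s$. Whenever a vector $\theta^r$ with $r\ge1$ is computed, add it to an accumulator for time $r+2^{\nu(r)}$. For each $j$, also keep a pointer to the value of $\theta$ at the latest multiple of $2^j$. Then $\sum_{j\le\nu(s)}\theta^{s-2^j}$ is the accumulator for $s$ plus the single stored vector $\theta^{s-2^{\nu(s)}}$. Thus (1) needs a constant number of vector operations.

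The total is $O(K+q\ell)=O(K+n\ell^3)$ per round. This proves Theorem 1. ∎

## 4 Computing Φ-Equilibria in Time Nearly Linear in $1/\varepsilon$

We now fix a game and allow a single algorithm to query all utilities. Let $M=\sum_i|\Phi_i|$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, there is a randomized algorithm that outputs an explicitly listed $\varepsilon$-approximate $\Phi$-equilibrium with probability one. Its expected running time is*
$$O\big(M^3\varepsilon^{-1}\log^3(2M/\varepsilon)\big)+\mathrm{poly}\big(M,\log(2/\varepsilon)\big).$$

**Remark 2.** The exponent of $1/\varepsilon$ is optimal among algorithms that obtain strategies only by applying modifications to known ones, as ours and that of [CDL+24] do. Take one player, $N=\lceil1/\varepsilon\rceil-1$, $\mathcal X=\{0,\dots,N\}$, root $0$, $\phi(x)=\min\{x+1,N\}$ and $u(x)=x/N$. At every $x<N$ the deviation gains more than $\varepsilon$. The output must therefore contain $N$, and reaching it takes $N$ applications of $\phi$.

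**High-level ideas.** We use the ellipsoid-against-hope method [PR08, JL15]. Define the vector of deviation gains $r(x)\in[-1,1]^M$ and the set of dual weights by
$$r(x)_{i,\phi}=u_i(\phi(x_i),x_{-i})-u_i(x),\qquad C=\{\lambda\in\mathbb R^M_{\ge0}:\|\lambda\|_1\le1\}.$$
Given $\lambda\in C$, the method needs a profile $x$ with $\langle\lambda,r(x)\rangle=O(\varepsilon)$. The direct approach takes about $1/\varepsilon$ independent samples, each from walks of length about $1/\varepsilon$. We show that the strongly dependent samples of Section 3 work almost as well, at logarithmic cost each.

### 4.1 Proof of Theorem 2

**Lemma 4.** *Given $\lambda\in C$, a profile $x$ with $\langle\lambda,r(x)\rangle\le\varepsilon/2$ can be found in expected time $O(M\varepsilon^{-1}\log^2(2/\varepsilon))$.*

*Proof.* Write $\lambda_{i,\phi}=\alpha_ip_i(\phi)$ with $p_i\in\Delta(\Phi_i)$, $\alpha_i\ge0$ and $\sum_i\alpha_i\le1$. Then
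$$g(x):=\langle\lambda,r(x)\rangle=\sum_i\alpha_iF_{i,-1}(p,x),$$
where we omit the time index because the game is fixed. Generate $x^0,\dots,x^{T-1}$ by steps 2 and 3 of Algorithm 1, with $q=1$, $T\ge2$ and constant weights $p^t=p$. Let $\mathcal F_s$ be the $\sigma$-field generated by the seeds of the walks launched before round $s$.

Fix $t\ge s\ge0$, and let $j\le J(t)$ be the largest level with $b_j(t)2^j\ge s$. Such a level exists because $b_0(t)=t$. The profile $y^t_{j+1}$ is $\mathcal F_s$-measurable, while the seeds of $y_j^t,\dots,y_0^t$ are independent of $\mathcal F_s$. Hence
$$\mathbb E[g(x^t)\mid\mathcal F_s]=\sum_i\alpha_iF_{i,j}(p,y_{j+1}^t),$$
which is at most $2^{-j}$ in absolute value by Lemma 2.

By maximality, $b_{j+1}(t)2^{j+1}<s$. This also holds when $j=J(t)$, since then $b_{j+1}(t)=-1$. So (3) gives $2^{-j}\le6/(t-s+3)$, and
$$\Big|\mathbb E\Big[\sum_{t=s}^{T-1}g(x^t)\,\Big|\,\mathcal F_s\Big]\Big|\le\sum_{k=3}^{T+2}\frac6k\le6\log T\qquad(0\le s\le T).\tag{8}$$

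Let $\tau$ be the number of samples up to and including the first with $g(x^t)\le\varepsilon/2$. If there is none, set $\tau=T$ and say that the run fails. The event $\{\tau=s\}$ belongs to $\mathcal F_s$. Applying (8) once with $s=0$ and once on each event $\{\tau=s\}$ gives
$$\mathbb E\sum_{t<\tau}g(x^t)=\mathbb E\sum_{t<T}g(x^t)-\mathbb E\sum_{\tau\le t<T}g(x^t)\le12\log T.$$
The sum $\sum_{t<\tau}g(x^t)$ is always at least $-1$, and it is at least $\varepsilon T/2$ when the run fails. Thus
$$\Pr[\text{failure}]\le\frac{2+24\log T}{\varepsilon T}.$$
This is at most $1/2$ for some $T=O(\varepsilon^{-1}\log(2/\varepsilon))$. We repeat independent runs until one succeeds. Generating and testing a sample takes $O(n\log T+M)$ time, and $n\le M$. ∎

We use the standard central-cut step [GLS88]. Each half of an ellipsoid in $\mathbb R^M$, cut through its center, lies in an ellipsoid whose volume is at most $e^{-1/(2M+2)}$ times that of the original. This ellipsoid can be computed with $O(M^2)$ operations.

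Start with the unit ball, which contains $C$, and an empty list $S$ of profiles. At the current center $\lambda$, proceed as follows.

- If $\lambda\notin C$, cut using a violated constraint of $C$.
- If $\lambda\in C$, obtain $x$ from Lemma 4. If $r(x)=0$, output $x$. Otherwise add $x$ to $S$ and keep the half $\{\lambda':\langle\lambda'-\lambda,r(x)\rangle\ge0\}$.

Throughout, the ellipsoid contains
$$Z=\{\lambda'\in C:\langle\lambda',r(x)\rangle>\varepsilon/2\text{ for all }x\in S\}.$$
Since $\mathrm{vol}(C)=1/M!$, after $O(M^2\log(2M/\varepsilon))$ steps its volume is below $(\varepsilon/4)^M\mathrm{vol}(C)$. We stop at that point. In particular $Z\ne C$, so $S$ is nonempty.

Suppose some $\lambda^*\in C$ satisfied $\langle\lambda^*,r(x)\rangle>\varepsilon$ for all $x\in S$. Every point of $(1-\varepsilon/4)\lambda^*+(\varepsilon/4)C$ would then have inner product greater than $(1-\varepsilon/4)\varepsilon-\varepsilon/4\ge\varepsilon/2$ with each such $r(x)$. This set would lie in $Z$, contradicting the volume bound. By the minimax theorem,
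$$\min_{\sigma\in\Delta(S)}\max_{\lambda\in C}\langle\lambda,\mathbb E_{x\sim\sigma}r(x)\rangle=\max_{\lambda\in C}\min_{x\in S}\langle\lambda,r(x)\rangle\le\varepsilon.$$
Since $C$ contains the coordinate vectors, $S$ supports an $\varepsilon$-approximate $\Phi$-equilibrium.

To find one, round the entries of $r(x)$ for $x\in S$ to $O(\log(2/\varepsilon))$ bits, with error at most $\varepsilon/2$, and solve the resulting linear program. This takes $\mathrm{poly}(M,\log(2/\varepsilon))$ time and returns a $2\varepsilon$-approximate equilibrium. Running the whole procedure with $\varepsilon/2$ in place of $\varepsilon$ proves the theorem. ∎

## 5 Discussion and Future Directions

In self-play and against fixed reward sequences, a learner need not draw a fresh, nearly stationary sample in every round. The error from reusing old walks can be charged to the movement of the weights, and a suitable experts algorithm pays that charge. Two questions remain open.

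**Dependence on the number of players.** The factor $n$ in the sampling time arises because every player's movement enters Lemma 2. Remark 1 moves this dependence into the regret. We do not know whether both can be made polylogarithmic in $n$ while sampling stays polylogarithmic in $T$.

**Uncoupled dynamics with nearly linear total time.** Theorem 2 pools the deviation gains of all players. It would be interesting to reach total time $\tilde O(1/\varepsilon)$ with uncoupled dynamics.

## References

- [ADF+26] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. The complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665.
- [AFF+26] I. Anagnostides, G. Farina, M. Fishelson, H. Luo, J. Schneider. Swap regret minimization through response-based approachability. arXiv:2602.06264.
- [AFK+22] I. Anagnostides, G. Farina, C. Kroer, C.-W. Lee, H. Luo, T. Sandholm. Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. NeurIPS 2022.
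- [BW02] O. Bousquet, M. Warmuth. Tracking a small set of experts by mixing past posteriors. JMLR, 2002.
- [CDL+24] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. On tractable Φ-equilibria in non-concave games. arXiv:2403.08171; preliminary version in NeurIPS 2024.
- [CDL+25] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. Proximal regret and proximal correlated equilibria. arXiv:2511.01852.
- [Das22] C. Daskalakis. Non-concave games: A challenge for game theory's next 100 years. 2022.
- [DDFG24] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0. STOC 2024.
- [FP26] G. Farina, J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592.
- [GGM08] G. Gordon, A. Greenwald, C. Marks. No-regret learning in convex games. ICML 2008.
- [GJ03] A. Greenwald, A. Jafari. A general class of no-regret learning algorithms and game-theoretic equilibria. COLT 2003.
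- [GLS08] A. Greenwald, Z. Li, W. Schudy. More efficient internal-regret-minimizing algorithms. COLT 2008.
- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
- [HM00] S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. Econometrica, 2000.
- [JL15] A. X. Jiang, K. Leyton-Brown. Polynomial-time computation of exact correlated equilibrium in compact games. Games and Economic Behavior, 2015.
- [LFO26] M. Liu, G. Farina, A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166.
- [PR08] C. Papadimitriou, T. Roughgarden. Computing correlated equilibria in multi-player games. JACM, 2008.
- [PR24] B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. STOC 2024.
- [SALS15] V. Syrgkanis, A. Agarwal, H. Luo, R. Schapire. Fast convergence of regularized learning in games. NeurIPS 2015.
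- [SL07] G. Stoltz, G. Lugosi. Learning correlated equilibria in games with compact sets of strategies. Games and Economic Behavior, 2007.
- [Vos91] M. Vose. A linear algorithm for generating random numbers with a given distribution. IEEE Transactions on Software Engineering, 1991.
- [ZAFS24] B. H. Zhang, I. Anagnostides, G. Farina, T. Sandholm. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. NeurIPS 2024.
- [ZAT+25] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm. Learning and computation of Φ-equilibria at the frontier of tractability. arXiv:2502.18582.

## Appendix A: Related Work

**Φ-regret and Φ-equilibria.** The closest result is [CDL+24, Theorem 2], which to our knowledge was the fastest algorithm for arbitrary finite $\Phi$ and bounded rewards. Its sampler is our building block. The telescoping of averaged iterates behind that sampler, which we use in Lemma 2, appears in [ZAFS24].

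Later work treats rich infinite families of deviations when utilities are linear or concave [ZAT+25, CDL+25, AFF+26, FP26, ADF+26]. In particular, [ADF+26] gives an FPTAS for concave games that also iterates a deviation to approximate a fixed point. That paper also shows that high-precision $\Phi$-equilibria are as hard as fixed points of contractions, even with one deviation per player. This is evidence against replacing $1/\varepsilon$ by $\mathrm{polylog}(1/\varepsilon)$ in Theorem 2.

**Avoiding fixed-point computations.** On finite action sets, regret matching [HM00] takes one step of a Markov chain per round. Greenwald, Li and Schudy [GLS08] use power iteration and also trade running time per round against the convergence rate. The idea of spreading a stationarity computation over many rounds goes back to these works. Their guarantees depend on the number of actions, which may be infinite here.

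**Movement terms and multiple scales.** Negative terms for one-step movement are central to fast learning in games [SALS15], and [AFK+22] bounds the total movement through nonnegativity of regret. That line of work has reached constant regret in finite games with exact expected-utility feedback [LFO26]. Our players instead observe utilities only at realized profiles, and we use the negative terms to save computation.

Mixing in past weights is known from expert tracking [BW02], and hierarchies updated at geometrically spaced frequencies appear in [DDFG24, PR24]. The new ingredients here are the update (1) with its negative terms on all scales, the checkpoint sampler, and the analysis that matches the two.
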